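# Learning Founders from Failures: Approximating the Minimum Mosaic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic task in population genetics is to explain a sample of aligned sequences as mosaics of $K$ unknown founders, using as few crossovers as possible. This Minimum Mosaic problem, posed by Ukkonen in 2002, is polynomial for $K=2$ and NP-hard when $K$ is part of the input. To our knowledge, its complexity for fixed $K\ge3$ has remained open and no approximation guarantee was known. We settle the case of fixed $K$: for every $K\ge3$ the problem is NP-hard on binary sequences and has a polynomial-time approximation scheme. When $K$ is part of the input, we rule out such a scheme unless P = NP and give an $O(\log n)$-approximation for sequences of length $n$. We also show that $(1+\varepsilon)K$ founders suffice to come within a factor $1+1/\varepsilon$ of the best $K$. This last result adapts a protocol from lifelong learning: we examine where a representation fails on its targets and attribute each failure to the hidden components.

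## 1 Introduction

Many present-day populations descend from a small number of individuals. Recombination has cut and rejoined the chromosomes of these founders, so each sequence observed today is a mosaic of their fragments. Recovering the founders helps to locate historical recombinations [17]. It also provides a small set of references that can stand in for a large panel of genomes [11].

The parsimony formulation is due to Ukkonen [16]. Given $m$ aligned sequences of length $n$, we must choose $K$ founders so that the sequences can be copied from them with the fewest switches between founders. Two founders can be found in polynomial time [16, 17]. Blin, Rizzi, Sikora and Vialette [4] proved NP-hardness, but their reduction needs $K$ to grow with the input. This leaves two questions. Is the problem tractable for three founders, or for any larger constant? Can an efficient algorithm guarantee a solution close to the optimum?

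Our setting resembles the work of Balcan, Blum and Nagarajan [3] on lifelong learning. Their targets include decision lists assembled from $K$ hidden sublists. Their learner matches each target against stored fragments, and when the match fails it stores the part that it could not learn. They bound the number of failures by attributing each one to a *pair* of hidden sublists. A sampled sequence relates to the founders much as a decision list relates to its sublists, and both the update rule and the attribution have counterparts here.

In Section 3, we treat a fixed number of founders. Attributing failures to pairs shows that fewer than $K^2$ distinct failures pass over any position, however large the sample is. This leads to an approximation scheme (Theorem 2).

In Section 4, we let $K$ be part of the input. We build the founders from fragments of the sample, and reduce the choice of fragments to packing intervals. This gives a logarithmic ratio (Theorem 6).

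In Section 5, we allow extra founders. A learner that stores the fragments on which it fails, and gradually forgets fragments when they do not fit, achieves a constant ratio (Theorem 9).

Finally, in Section 6 we prove NP-hardness for every fixed $K\ge3$, and hardness of approximation when $K$ is unbounded. Table 1 summarizes the results. All our algorithms are deterministic and work over any alphabet. Both lower bounds hold for binary sequences.

| Setting | Ratio in polynomial time | Lower bound |
|---|---|---|
| Fixed $K\ge3$ | $1+\varepsilon$ | NP-hard |
| $K$ part of the input | $\min(K+1,\ 4\lceil\log_2 n\rceil)$ | NP-hard within some constant $>1$ |
| $C\ge K$ founders, compared with the best $K$ | $\frac{C+1}{C+1-K}$ | |

*Table 1: Summary of results.*

### 1.1 Related Work

Ukkonen [16] gave an exponential-time algorithm for the general problem, and a polynomial one when crossovers are confined to prescribed block boundaries. Further exact algorithms appear in [4, 17]. Rastas and Ukkonen [13] proved hardness for a variant with mutation costs. Norri, Cazaux, Kosolobov and Mäkinen [11] solve a segmentation objective in linear time, which does not bound the number of crossovers relative to the optimum.

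We use several known ideas besides the protocol of [3]. Our failures are positional versions of minimal forbidden words [6], and the averaging in Section 3 is the shifting technique [2, 9]. Section 4 borrows heavy paths [14] and the view of offline paging as a flow problem [5]. Assembling aligned fragments by Dilworth's theorem is standard in haplotype reconstruction [7]. The trade-off in Section 5 resembles filtering for $k$-median [10] and paging with a larger cache [15], and its credit scheme resembles Young's [18].

## 2 Preliminaries

**Problem Setup 1.** We are given an integer $K$ and a list of $m$ strings of length $n$, called *rows*. Rows may repeat and have no missing entries. No column holds more than $K$ distinct letters.

1. A *founder set* $F$ is a set of strings of length $n$. A *parse* of a row assigns to each column a founder that has the row's letter there. A *crossover* occurs wherever adjacent columns receive different founders.
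2. $F$ is *feasible* if every row has a parse. Then $\mathrm{cost}(F,r)$ is the least number of crossovers in a parse of row $r$, and $\mathrm{cost}(F)$ is the sum over all rows.
3. $\mathrm{OPT}$ is the least cost of a feasible set of at most $K$ founders.

*Gap* $c$ lies between columns $c$ and $c+1$, so the interval $[s,e]$ has gaps $s,\dots,e-1$. A *piece* is an interval together with the string that some row shows on it. There are at most $mn^2$ pieces. A string *carries* a piece if it shows those letters on that interval, and $F$ *contains* the piece if some founder carries it. Two pieces *conflict* if they disagree in a common column.

**Definition 1.** A *failure* of a feasible set $F$ on a row $r$ is an inclusion-minimal interval on which no founder agrees with $r$. The piece of $r$ on this interval is a *failure piece*.

Every failure has at least two columns. Whether a piece is a failure piece depends only on the piece and on $F$, so it is a failure for every row that carries it. For a family of intervals, let $\tau$ denote the least size of a set of gaps that includes a gap of each interval.

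**Lemma 1.** *$\mathrm{cost}(F,r)$ equals $\tau$ of the failures of $F$ on $r$.*

*Proof.* Cutting $r$ at a set of gaps leaves only pieces contained in $F$ exactly when every failure is cut. ∎

An optimal parse can also be found by the usual greedy scan. Keep the set of founders that have agreed with the row since the last crossover, and cross over only when this set would become empty.

## 3 Few Founders

A direct dynamic program chooses the founders column by column and remembers the state of the greedy scan for every row. It has exponentially many states in $m$. We show that an almost exact cost can be computed with far less memory.

**Theorem 2.** *For every $0<\varepsilon\le1$, a feasible set of at most $K$ founders with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(mn)^{K^{O(K/\varepsilon)}}$.*

Assume $K\ge2$ and set $t=\lceil K/\varepsilon\rceil$. List the failures of $F$ on a row as $J_1,\dots,J_N$. None contains another, so we may order them with both endpoints strictly increasing.

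For each shift $\sigma\in\{1,\dots,t\}$, break the list after every index congruent to $\sigma$ modulo $t$, and add up $\tau$ over the resulting blocks. Let $\Phi(F,r)$ be the average of this sum over the shifts. Let $\Phi(F)$ be the total over all rows.

We view a solution as an ordered $K$-tuple of founders whose letters in each column are exactly the letters of the rows in that column. Some optimal solution has this form, and there are at most $K^K$ choices per column.

*Proof (of Theorem 2).* Lemma 5 below gives a deterministic evaluator that reads the founders one column at a time and emits charges that sum to $\Phi(F)$. Form the layered graph of its reachable states, with an edge for each choice of the next column, weighted by the emitted charge. A shortest path through the layers gives a tuple $F$ minimizing $\Phi$. If $F^*$ is optimal, Lemma 4 gives
$$\mathrm{cost}(F)\le\Phi(F)\le\Phi(F^*)\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

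Both lemmas rest on attributing each failure to a pair of founders.

**Lemma 3.** *Let $F$ be a feasible set of at most $K$ founders.*

*(a) For every failure $[s,e]$, some two founders differ at $s$ and at $e$ and agree strictly between them.*

*(b) Each gap belongs to at most $K(K-1)$ distinct failure pieces, over all rows together.*

*(c) Each gap belongs to at most $K$ failures of any one row.*

*Proof.* Let $[s,e]$ be a failure on $r$. By minimality, some founder $f$ agrees with $r$ on $[s,e-1]$, and some $f'$ agrees with $r$ on $[s+1,e]$. Neither agrees on all of $[s,e]$. Hence $f[e]\ne r[e]=f'[e]$ and $f'[s]\ne r[s]=f[s]$, which proves (a).

Suppose the failure has gap $c$. Then $s$ is the last column up to $c$ where $f$ and $f'$ differ, and $e$ is the first such column after $c$. The letters of the piece are $f[s..e-1]$ followed by $f'[e]$. So the ordered pair $(f,f')$ determines the piece, which proves (b).

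For a fixed row, $e$ is the first column after $c$ where $f$ differs from the row. Distinct failures of a row have distinct right ends, which proves (c). ∎

**Lemma 4.** $\mathrm{cost}(F)\le\Phi(F)\le(1+\varepsilon)\,\mathrm{cost}(F)$.

*Proof.* Fix a row and write $\tau=\mathrm{cost}(F,r)$, using Lemma 1. Hitting every block hits every failure, which gives the first inequality.

The failures through any one gap are consecutive in the list. So the list splits into $\tau$ consecutive groups, each with a common gap. A break splits at most one group, and the average number of breaks is at most $N/t$. Lemma 3(c) gives $N\le K\tau$. Therefore $\Phi(F,r)\le\tau+K\tau/t\le(1+\varepsilon)\tau$. ∎

**Lemma 5.** *There is a deterministic evaluator that knows the rows, reads the founders column by column, and emits charges summing to $\Phi(F)$. It has $(mn)^{K^{O(t)}}$ reachable states, and each step takes time polynomial in the input size, $t$ and the size of a state.*

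*Proof.* **The charges.** When the evaluator reaches the right end of a failure $J_i$ of some row, it emits for that row
$$\frac1t\sum_{k=1}^{t}\Big(\tau(J_{i-k+1},\dots,J_i)-\tau(J_{i-k+1},\dots,J_{i-1})\Big),\tag{1}$$
with nonpositive indices omitted. Term $k$ is the increase that $J_i$ causes in its block under the shift $\sigma\equiv i-k$. These increases telescope within each block, so the charges sum to $\Phi(F)$.

Call $J_{l-1}$ the *predecessor* of $J_l$ if the two share a gap. If they do not, then no failure before $J_l$ shares a gap with $J_l$ or with a later failure. In that case $\tau$ is additive over the two parts, and the earlier part cancels in (1). Thus (1) is determined by $J_i$ and its first $t-1$ successive predecessors, as far as they exist. Note that the predecessor of $[s,e]$ has gap $s$ and ends before $e$.

**The state.** For each pair of founders, take the last column up to $c$ where they differ, if there is one. Let $X_0(c)$ be the set of these indices. For $j\ge1$, define:

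- $Y_j(c)$ as the set of failure pieces that end at or before $c$ and have a gap whose index is in $X_{j-1}(c)$;
- $X_j(c)$ as the union of $X_{j-1}(c)$ and the left ends of the pieces in $Y_j(c)$.

Both sequences of sets increase with $j$. After column $c$, the evaluator stores three things:

1. for each founder, the longest piece ending at $c$ that it carries;
2. for each pair of founders, their last differing column;
3. the set $Y_t(c)$.

By Lemma 3(b), $|Y_j|\le K(K-1)|X_{j-1}|$, and so $|X_j|\le K^2|X_{j-1}|$. Hence $|Y_t|\le K^{2t+2}$, which gives the bound on the number of states.

**A step.** On reading column $c+1$, item 2 is easily updated. So is item 1, because deleting the last letter of the new longest piece leaves a possibly empty suffix of the old one. A piece ending at a given column is contained in $F$ exactly when it is a suffix of a piece in item 1 for that column. The old and new values of item 1 therefore determine the set $Z$ of failure pieces ending at $c+1$. By Lemma 3(a), the left end of every piece in $Z$ lies in $X_0(c)$.

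Consider a row that carries a piece of $Z$. By induction on $j$, the $j$-th predecessor of this failure, if it exists, lies in $Y_j(c)$. Every stored piece that the row carries is one of its failures. So the evaluator can identify the required predecessors and emit (1).

It remains to update item 3. We claim that
$$X_j(c+1)\subseteq X_j(c)\cup\{c+1\},\qquad Y_{j+1}(c+1)\subseteq Y_{j+1}(c)\cup Z.$$
The first inclusion is clear for $j=0$. For any $j$ it implies the second, since a piece ending by column $c+1$ does not have gap $c+1$. Together they imply the first for $j+1$, since the pieces of $Z$ start in $X_0(c)$. The evaluator can thus compute $Y_t(c+1)$ by applying the definition within $Y_t(c)\cup Z$. ∎

## 4 Many Founders

The running time in Theorem 2 is not polynomial when $K$ is part of the input. In that case we build the founders by storing stretches of the rows themselves.

**Theorem 6.** *Algorithm 1 runs in polynomial time and returns a feasible set of at most $K$ founders with cost at most $4\lceil\log_2n\rceil\,\mathrm{OPT}$.*

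Take a balanced binary tree on the columns, whose nodes are intervals. In this section we use only pieces on these intervals. The *weight* $w(u)$ of a piece is the number of rows that carry it.

Let $u$ be a piece on a non-root node $I$. Its *extensions* are the pieces on the parent of $I$ that restrict to $u$. Designate one extension of greatest weight as the *main* extension. Every other extension $v$ defines an *item* $(I,v)$, with *span* $I$ and weight $w(v)$.

Following main extensions from any piece $u$ up to the root leads to an entire row that carries $u$. We call this string the *owner* $o(u)$.

**Algorithm 1: Storing rows on intervals**

1. Let $\lambda_c$ be the number of distinct letters in column $c$. Keep a set of items so that each column $c$ lies in the spans of at most $K-\lambda_c$ of them, minimizing the total weight of the dropped items.
2. At column $c$, *store* the owners of its $\lambda_c$ one-column pieces. Also store $o(v)$ for each kept item $(I,v)$ with $c\in I$.
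3. For each string, take the maximal intervals on which it is stored. Color all these intervals with $K$ colors, so that intervals of one color are disjoint.
4. Make one founder per color by copying each string onto its intervals. Fill the remaining columns arbitrarily.

In Step 1, each variable appears in a consecutive range of constraints. The constraint matrix is therefore totally unimodular, and linear programming finds an integral optimum. Step 3 is possible because at most $K$ strings are stored at any column.

*Proof (of Theorem 6).* Combine Lemmas 7 and 8 below. ∎

**Lemma 7.** *The output is feasible, and its cost is at most twice the dropped weight.*

*Proof.* Fix a row $r$ and a column $c$. Let $I_0\subset\dots\subset I_k$ be the nodes from the leaf $c$ to the root, and let $u_0,\dots,u_k$ be the pieces of $r$ on them. Let $j$ be least such that $(I_j,u_{j+1})$ is a dropped item, with $j=k$ if there is none. We copy column $c$ of $r$ from $o(u_j)$, which has the correct letter.

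This string is stored at $c$. To see this, take the least $i\le j$ such that $u_{i+1},\dots,u_j$ are all main extensions along this path. Then $o(u_j)=o(u_i)$. Either $i=0$, or $(I_{i-1},u_i)$ is an item, and that item is kept by the choice of $j$.

The source depends only on the smallest span containing $c$ among the dropped items $(I,v)$ for which $r$ carries $v$. So it changes only at the two boundaries of such spans. While the source is unchanged, it stays within one stored interval and hence on one founder. A dropped item $(I,v)$ thus accounts for at most two crossovers in each of $w(v)$ rows. ∎

**Lemma 8.** *The dropped weight is at most $2\lceil\log_2n\rceil\,\mathrm{OPT}$.*

*Proof.* Let $F^*$ be optimal, and let $k(u)$ be the number of extensions of $u$ contained in $F^*$. Among the items arising from $u$, keep the $\max(k(u)-1,0)$ heaviest. We show that this choice is allowed in Step 1 and drops little weight.

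Fix a column $c$. The pieces through $c$ that are contained in $F^*$ form a forest under extension, with $\lambda_c$ roots. It has $\lambda_c+\sum_u\max(k(u)-1,0)$ leaves. Any two leaves conflict, since their intervals are nested and neither is a restriction of the other. So there are at most $K$ leaves, and the constraint at $c$ holds.

The weight dropped at $u$ is at most the total weight of the extensions of $u$ not contained in $F^*$. This is immediate if $k(u)=0$. Otherwise it holds because the main extension and the kept items account for the $k(u)$ heaviest extensions.

Each piece is an extension of at most two pieces. If a piece is not contained in $F^*$, every row that carries it has a crossover inside it. Finally, each gap belongs to at most $\lceil\log_2n\rceil$ nodes. Summing over the pieces proves the lemma. ∎

## 5 The Augmented Case

We now allow the learner $C\ge K$ founders, while still comparing it with the best $K$.

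**Theorem 9.** *For every $C\ge K$, Algorithm 2 runs in polynomial time and returns a feasible set of at most $C$ founders with cost at most $\frac{C+1}{C+1-K}\,\mathrm{OPT}$.*

The ratio is $K+1$ for $C=K$ and $2$ for $C=2K-1$. For $C=\lfloor(1+\varepsilon)K\rfloor$ it is at most $1+1/\varepsilon$.

We may assume $C<m$, since otherwise the rows themselves are a solution of cost zero. The protocol alternates between using and improving a representation, as in [3]. Each piece with at least two columns has an integer *balance*, initially zero. The *learned representation* consists of all one-column pieces and all pieces with positive balance.

**Algorithm 2: Learning from misses**

Repeat the following until $T=(C+1)m^2n^2+1$ solutions have been recorded, and return the cheapest.

1. Scan each row, starting with $s=1$. Find the first $e$ such that the piece of the row on $[s,e]$ is outside the representation, and call this piece a *miss*. Close the *segment* $[s,e-1]$ and continue with $s=e$. If there is no such $e$, close the segment $[s,n]$.
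2. Apply Lemma 10 to the pieces on all the segments.
3. If it returns founders, record them. Then, for each miss in each row, add one to the balance of that piece.
4. Otherwise it returns $C+1$ pairwise conflicting pieces. Subtract one from the balance of each of these that has at least two columns.

*Proof (of Theorem 9).* A piece gains balance only when its balance is zero, and it gains at most $m$ in that round. It loses balance only when the balance is positive. So every balance stays in $[0,m]$.

Let $F^*$ be optimal, and call a piece *true* if $F^*$ contains it. We compare the deposits to true pieces with the withdrawals from them.

Suppose the $i$-th recording round has $P_i$ misses, counted over all rows. The recorded founders contain every segment, so they are feasible and cost at most $P_i$. The misses of one row have disjoint gaps, and each miss that is not true includes a crossover of that row's optimal parse. So at least $P_i-\mathrm{OPT}$ of the deposits go to true pieces.

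Now consider Step 4, and put $\theta=K/(C+1)$. At most $K$ of the conflicting pieces are true, because a founder carries at most one of them. Suppose $j$ of them have a single column. These are true, so $j\le K$. The round makes $C+1-j\ge1$ withdrawals, of which at most $K-j\le\theta(C+1-j)$ come from true pieces.

Total withdrawals never exceed the total deposits $D=\sum_iP_i\le Tmn$. Hence the number of rounds is polynomial. The final balance of the true pieces is at least $D-T\cdot\mathrm{OPT}-\theta D$ and at most $m^2n^2$. Since $D\ge T\min_iP_i$, we obtain
$$(C+1-K)\min_iP_i\le(C+1)\,\mathrm{OPT}+\frac{(C+1)m^2n^2}{T}.$$
The last term is less than one and the others are integers, so it can be removed. ∎

**Lemma 10.** *Given a set of pieces, one can find in polynomial time either at most $C$ founders that together contain all of them, or $C+1$ of them that conflict pairwise.*

*Proof.* Discard every piece that is a proper restriction of another. Write $u\prec v$ if $u$ starts before $v$ and they do not conflict. Two remaining pieces that do not conflict cannot have nested intervals. So they are comparable, and $u\prec v$ implies that $u$ also ends before $v$.

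If $u\prec v\prec w$, every column shared by $u$ and $w$ belongs to $v$. Hence $\prec$ is a partial order. A chain fits on one founder, and an antichain is pairwise conflicting. By Dilworth's theorem, the least number of chains covering a partial order equals the size of its largest antichain. Both can be found by bipartite matching [8]. ∎

## 6 Lower bounds

We show that Theorem 2 cannot be made exact and cannot be extended to unbounded $K$. Both reductions start from Max-Cut. For some constant $\delta>0$, it is NP-hard to estimate the maximum cut size of an unweighted graph within a factor $1+\delta$ [1, 12].

Throughout, the graph has vertices $1,\dots,\nu$ and edge set $E$. For $z\in\{0,1\}^\nu$, let $\mathrm{cut}(z)$ count the edges whose ends receive different values.

### 6.1 Three Founders

**Theorem 11.** *For every fixed $K\ge3$, Minimum Mosaic is NP-hard on binary rows.*

Costs are polynomially bounded integers, so this also excludes a fully polynomial approximation scheme unless P = NP.

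The idea is to make three founders take turns holding the letter 1. A row with a long run of zeros must then cross over at every second turn. The parity of these crossovers carries one bit between distant columns.

Set $\ell=4\nu+2$. The columns have types
$$(BHA)^\ell\;x_1\;(BHA)^\ell\;x_2\;\cdots\;x_\nu\;(BHA)^\ell .$$
We call each $(BHA)^\ell$ a *stretch* and each $x_j$ a *vertex column*. A string *follows* a type on part of a stretch if it has 1 exactly in the columns of that type there. The rows come in four tiers.

1. The row $h$, which follows $H$ everywhere and has 0 in the vertex columns.
2. The rows $\alpha^0,\alpha^1,\beta^0,\beta^1$. Row $\alpha^v$ follows $A$ and row $\beta^v$ follows $B$. Both have $v$ in every vertex column.
3. For each vertex $j$, the rows $p_j$ and $q_j$. They equal $h$ outside the eleven columns centered at $x_j$, where
$$h=10010\;0\;01001,\qquad p_j=10011\;0\;00011,\qquad q_j=11000\;0\;11001 .$$
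4. For each edge $\{i,j\}$ with $i<j$: three copies of $q_i$, three copies of $p_j$, and two copies of a row $e_{ij}$. This row has 0 from $x_i$ through $x_j$, has 1 just before $x_i$ and just after $x_j$, and equals $h$ elsewhere.

For tiers 3, 2 and 1 in turn, repeat the tier $nR+1$ times, where $R$ is the total number of rows in the later tiers. The instance has polynomial size. Every feasible set costs less than $n$ per row, so an optimal set minimizes the costs of the four tiers lexicographically.

For $z\in\{0,1\}^\nu$, let $F_z=\{h,f,g\}$. Here $f$ follows $A$ and has $z_j$ in column $x_j$, while $g$ follows $B$ and has $1-z_j$ there. Every column of $F_z$ holds exactly one 1, so $F_z$ is feasible.

*Proof (of Theorem 11).* Let $K=3$. By Lemmas 12 and 13 below, $\mathrm{OPT}$ equals a known constant minus $\max_z\mathrm{cut}(z)$.

For $K>3$, let the instance above have $m$ rows and $n$ columns. Prepend $K-3$ zeros to all its rows. Then add $mn$ copies of each of $K-2$ rows, namely $h$ preceded by the zero vector or by a unit vector.

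An old optimum includes $h$, so it extends to a solution of the same cost, which is less than $mn$. Conversely, any solution this cheap has the $K-2$ added rows among its founders. Deleting the new columns then leaves at most three distinct founders. So the optimum is unchanged. ∎

**Lemma 12.** *For $K=3$, the feasible sets that lexicographically minimize the costs of tiers 1 to 3 are exactly the sets $F_z$.*

*Proof.* We count one copy of each tier. Under $F_z$, tier 1 costs zero. Tier 2 costs at most $4\nu$, because at each vertex column one $\alpha$ row and one $\beta$ row leave their founder for that column and return. So a minimizer includes $h$ and costs at most $4\nu$ on tier 2. Fix optimal parses of the four rows of that tier.

Since $\ell>4\nu$, each stretch has a triple $BHA$ inside which none of the four rows crosses over. Choose one such triple as its *checkpoint*. There one founder reads $001$ and serves both $\alpha$ rows, another reads $100$ and serves both $\beta$ rows, and $h$ reads $010$.

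Consider the section between two consecutive checkpoints, which has one vertex column. Let $f$ serve the $\alpha$ rows at the left checkpoint, and let $g$ serve the $\beta$ rows. There are two cases.

- *Straight:* the roles are the same at the right checkpoint. The two $\alpha$ rows differ in the section, so one of them must leave $f$ and return. The same holds for the $\beta$ rows and $g$. This makes at least four crossovers.
- *Twisted:* the roles are exchanged. Each of the four rows crosses over at least once.

Hence each section has exactly four crossovers, and there are none outside the sections.

In a straight section, one $\alpha$ row and one $\beta$ row have no crossover. So $f$ follows $A$ and $g$ follows $B$ throughout. In the vertex column, feasibility leaves $(f,g)=(1,0)$, $(0,1)$ or $(1,1)$.

In a twisted section, each $\alpha$ row moves once, from $f$ to $g$. The two rows differ in the vertex column, so one reads it from $f$ and the other from $g$. Hence $f$ follows $A$ before that column, $g$ follows $A$ after it, and they differ in it. Likewise $g$ follows $B$ before it and $f$ follows $B$ after it.

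So on each entire stretch the founders follow $H$, $A$ and $B$, and each vertex column has one of five configurations. The rows $p_j$ and $q_j$ must use $h$ at both ends of their window and can stay on $h$ outside it. The greedy scan gives their costs.

| Configuration | $f$ | $g$ | Cost of $p_j$ | Cost of $q_j$ |
|---|---|---|---|---|
| straight | 01001 1 00100 | 00100 0 10010 | 4 | 3 |
| straight | 01001 0 00100 | 00100 1 10010 | 3 | 4 |
| straight | 01001 1 00100 | 00100 1 10010 | 4 | 4 |
| twisted | 01001 1 10010 | 00100 0 00100 | 4 | 4 |
| twisted | 01001 0 10010 | 00100 1 00100 | 4 | 4 |

Tier 3 is minimized exactly when every vertex column has one of the first two configurations. These are the sets $F_z$, and they all have tier costs $0$, $4\nu$ and $7\nu$. ∎

**Lemma 13.** *Under $F_z$, the eight tier-4 rows of an edge $\{i,j\}$ with $i<j$ cost $3\ell(j-i)+27-|z_i-z_j|$ in total.*

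*Proof.* Put $N=3\ell(j-i)$, which is even, and put $a=z_i$ and $b=1-z_j$.

Each column of the zero run of $e_{ij}$ forbids the one founder that has 1 there. Merge adjacent columns that forbid the same founder. This does not change the cost, and it absorbs every vertex column strictly between $x_i$ and $x_j$. The forbidden founders then form the sequence $g,h,f,\dots,g,h,f$ of length $N$, preceded by $f$ if $a=1$ and followed by $g$ if $b=1$. One founder can serve any two consecutive terms but no three. So the run needs $\lceil(N+a+b)/2\rceil$ segments.

The row must use $f$ just before the run and $g$ just after it. If $a=1$, entering the run forces a crossover. If $a=0$, the founder $f$ can continue over the first two terms. The right end behaves in the same way, with $b$ and $g$. When $a=b=0$, both continuations are possible together because $N$ is even.

Two more crossovers are needed to leave and rejoin $h$. The cost of $e_{ij}$ is therefore
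$$2+a+b+\left\lceil\frac{N+a+b}{2}\right\rceil-1=\frac N2+1+2a+2b-ab .$$

Since $2ab=|z_i-z_j|+z_i-z_j$, two copies cost $N+6+3z_i-3z_j-|z_i-z_j|$. By the table, three copies of $q_i$ cost $12-3z_i$ and three copies of $p_j$ cost $9+3z_j$. Adding these gives the claim. ∎

### 6.2 Unboundedly Many Founders

**Theorem 14.** *There is an $\varepsilon_0>0$ such that, when $K$ is part of the input, Minimum Mosaic on binary rows is NP-hard to approximate within $1+\varepsilon_0$.*

*Proof.* Let $M=10\nu+11$. For each edge $\{i,j\}$ with $i<j$ and each $v\in\{0,1\}$, create $M$ *test rows*. The columns consist of a *block* of three for each vertex, together with $\nu+1$ *zones* placed before, between and after the blocks. Every zone has one column for each test row.

A test row has 1 in its own column of each zone, reads $1v1$ in blocks $i$ and $j$, and has 0 elsewhere. Let $a_1,a_2,a_3$ and $b_1,b_2,b_3$ be the columns of these two blocks. The row has two *helpers*:

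- the first is the row with $a_1,b_1,b_3$ set to 0;
- the second is the row with $a_1,a_3,b_3$ set to 0.

Include $9M|E|+1$ copies of each helper, and let $K$ be one more than the number of distinct helpers.

*Upper bound on OPT.* Take all the helpers and a founder $f$ that reads $1z_j1$ in each block $j$. A test row can use $f$ at $a_1$ and $b_3$, its second helper on $[b_1,b_2]$, and its first helper elsewhere. This makes five crossovers.

If $z_j=v$, using $f$ on all of block $j$ gives four. If $z_i=v$, using $f$ on block $i$ and the second helper on $[a_3+1,b_2]$ also gives four. Summing over both values of $v$ shows that $\mathrm{OPT}\le M(9|E|-\mathrm{cut}(z))$.

*Lower bound on OPT.* By the upper bound, an optimal set includes all the helpers. We may assume it has exactly one further founder $f$. Let $z_j$ be the middle letter of $f$ in block $j$. Call a test row *exceptional* if, in some zone, its column holds the first or last 1 of $f$ in that zone. At most $2(\nu+1)$ test rows are exceptional.

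Take any other test row. Let $t_0,t_1$ be its own columns in the zones just before and after block $i$, and define $t_2,t_3$ likewise for block $j$. No founder agrees with the row on any of
$$[t_0,a_1],\quad[a_1,t_1],\quad[t_2,b_3],\quad[b_3,t_3],\quad[a_3,b_1].$$
Indeed, agreement with $f$ would make the row exceptional. The helpers of other rows have 0 in this row's own columns. Its own helpers have 0 at $a_1$, at $b_3$, and at one of $a_3$ and $b_1$.

The first four intervals have disjoint gaps, so the row costs at least four. Suppose also that $z_i\ne v$ and $z_j\ne v$. No helper has 1 in both outer columns of a block, so no founder agrees with the row on either of its blocks. The five intervals $[t_0,a_1]$, $[a_1,a_3]$, $[a_3,b_1]$, $[b_1,b_3]$, $[b_3,t_3]$ then force five crossovers. Hence
$$\mathrm{OPT}\ge M(9|E|-\mathrm{cut}(z))-10(\nu+1).$$

Let $\mu$ be the maximum cut size. The two bounds place $\mathrm{OPT}/M$ within 1 of $9|E|-\mu$. Since $\mu\ge|E|/2$, a $(1+\varepsilon_0)$-approximation estimates $\mu$ with additive error at most $18\varepsilon_0\mu+1$. This is NP-hard for small enough $\varepsilon_0$. ∎

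## 7 Discussion and Open Problems

For every fixed number of founders, the approximability of Minimum Mosaic is now determined. Two founders can be found exactly. For three or more, the problem is NP-hard and has an approximation scheme, but no fully polynomial one unless P = NP. The scheme exists because all the failures over a given position come from fewer than $K^2$ pairs of founders, regardless of the sample size.

For unbounded $K$ our bounds do not match. We do not know whether a constant ratio is possible with exactly $K$ founders, although Theorem 9 gives one with any constant fraction of extra founders. The exponent in Theorem 2 is also very large, and it would be useful to know whether time $g(K,\varepsilon)\cdot\mathrm{poly}(m,n)$ is attainable. Finally, our arguments rely on exact matches. Extending them to mutations, missing entries or unphased genotypes remains open.
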